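# Mean Shift Identifiability: Self-Decomposable Kernels and Finite Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean shift assigns to every location the displacement toward the local average of the data. We ask whether this vector field, known at a single bandwidth, determines the distribution which produced it. The answer is positive, in every dimension and for arbitrary probability distributions, for all self-decomposable kernels satisfying mild regularity and non-lattice conditions. Besides the known Laplace and Matérn cases, the class contains the Cauchy, Student, stable and generalized hyperbolic densities. For the uniform window the answer is negative. In every dimension there are two different, everywhere positive densities, with exponential tails and any prescribed finite smoothness, whose means over every ball of the given radius coincide. The same holds for all truncated power kernels and, with one possible exceptional width, for truncated Gaussians.

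## 1 Introduction

Many techniques see their data only through local averages. Mode seeking follows these averages, denoising returns them, and some generative models are trained by matching them. It is therefore necessary to know how much of the data the averages retain.

The mean shift was introduced by Fukunaga and Hostetler [8]. Comaniciu and Meer [5] based image filtering and segmentation on it, and argued that its relation to the density gradient gives it a statistical foundation which other vector fields lack. Their convergence analysis has since been extended [10, 20]. However, the relation they use [5, eq. (7)] divides the gradient of one density estimate by a *different* density estimate. The quotient is not a logarithmic derivative, and it cannot simply be integrated to recover the density.

The same difficulty arises in drifting generative models [6], whose training seeks to make the mean shift of the generated distribution equal to that of the data. For the Gaussian kernel, equal fields imply equal distributions by Tweedie's formula [7]. The closest earlier result, due to Lee [11], extends this to the Matérn kernels, which are linked to their potentials by a second order differential equation.

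In this paper we show that no such equation is needed. Up to mild conditions, it suffices that widening the kernel amounts to adding independent noise. We also show that for the uniform window of [5] the conclusion is false, even for positive densities. In the standard family of kernels running from the truncated powers to the Student densities, the transition occurs exactly at the Gaussian.

Section 2 defines the field and relates it to a change of bandwidth. Identifiability and stability are proven in Section 3. The counterexamples for finite windows are constructed in Section 4, and Section 5 discusses the scope of the results.

## 2 The Mean Shift Field

Let the kernel $g$ be a probability density on $R^d$, with the bandwidth absorbed into it. For a probability measure $\mu$ define

$$f_\mu(\mathbf y)=\int g(\mathbf y-\mathbf x)\,\mu(d\mathbf x),\qquad N_\mu(\mathbf y)=\int(\mathbf x-\mathbf y)\,g(\mathbf y-\mathbf x)\,\mu(d\mathbf x).\tag{1}$$

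The *mean shift field* is $M_\mu=N_\mu/f_\mu$, defined where $f_\mu>0$. If $\mathbf X\sim\mu$ and $\mathbf Z\sim g$ are independent, then $\mathbf y+M_\mu(\mathbf y)=E[\mathbf X\mid\mathbf X+\mathbf Z=\mathbf y]$. Thus the question is also whether the optimal denoiser determines the prior.

We call $g$ *regular* if it is continuous, positive and weakly differentiable, with

$$\sup_{\mathbf z}\,(1+|\mathbf z|)^d g(\mathbf z)<\infty,\qquad \int(1+|\mathbf z|)\,|\nabla g|\,d\mathbf z<\infty.\tag{2}$$

Every continuous, positive, radially decreasing density which is $C^1$ away from the origin is regular.

For a regular kernel and probability measures $\mu,\nu$ put

$$p=f_\mu+f_\nu,\qquad q=\frac{f_\nu}{p},\qquad \mathbf e=(1-q)N_\nu-qN_\mu=\frac{f_\mu f_\nu}{p}\,(M_\nu-M_\mu).\tag{3}$$

A subscript $s$ indicates that $g$ is replaced by the density $g_s$ of $e^s\mathbf Z$. Fix a smooth cutoff $0\le\zeta\le1$, equal to 1 for $|\mathbf y|\le1$ and to 0 for $|\mathbf y|\ge2$.

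**Lemma 1** *Let $g$ be regular, $\psi\in C^2[0,1]$, and $J(s)=\int p_s\,\psi(q_s)\,d\mathbf y$. Then $J'(0)=-I_\psi$, where*

$$I_\psi=\lim_{R\to\infty}\int\zeta(\mathbf y/R)\,\psi''(q)\;\mathbf e\cdot\nabla q\;d\mathbf y.\tag{4}$$

**Proof** By (2), the map $s\mapsto g_s$ is differentiable in $L^1$, with derivative $-\operatorname{div}(\mathbf zg)$ at zero. Hence $f_{\mu,s}$ has the $L^1$ derivative $\operatorname{div}N_\mu$ at zero, and similarly for $\nu$. The integrand $p\psi(q)$ has bounded continuous partial derivatives with respect to $f_\mu,f_\nu>0$, so

$$J'(0)=\int\Big[\big(\psi(q)-q\psi'(q)\big)\operatorname{div}N_\mu+\big(\psi(q)+(1-q)\psi'(q)\big)\operatorname{div}N_\nu\Big]d\mathbf y.$$

Insert the cutoff and integrate by parts. This is legitimate because $q$ is continuous and in $W^{1,1}_{loc}$, while $N_\mu,N_\nu$ are continuous with integrable divergence. The gradients of the two coefficients are $-q\psi''(q)\nabla q$ and $(1-q)\psi''(q)\nabla q$. They produce the negative of the integral in (4).

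The term containing the gradient of the cutoff is at most a constant times $\int u_R\,d(\mu+\nu)$, where

$$u_R(\mathbf x)=\frac1R\int_{R\le|\mathbf x+\mathbf z|\le2R}|\mathbf z|\,g(\mathbf z)\,d\mathbf z.$$

The part with $|\mathbf z|\le4R$ contributes at most 4. On the remainder, which has volume $O(R^d)$, we have $|\mathbf z|g=O(R^{1-d})$. Thus $u_R$ is uniformly bounded. For $R\ge2|\mathbf x|$ we also have $u_R(\mathbf x)\le3\int_{|\mathbf z|\ge R/2}g\to0$. Dominated convergence completes the proof. ∎

For the Gaussian kernel, the link between the difference of two fields and the scale derivative of a divergence is known [13]. Lemma 1 shows that for any regular kernel, equal fields make all these divergences stationary in the bandwidth.

## 3 Identifiability

The kernel is *self-decomposable* if for every $s>0$ the vector $e^s\mathbf Z$ has the law of $\mathbf Z$ plus an independent vector. We use two classical facts [16, Sections 15 and 17]. The Fourier transform of such a kernel has no zeros. Also, $\mathbf Z$ has the law of $\int_0^\infty e^{-t}d\mathbf L_t$ for a Lévy process $\mathbf L$, unique in law. Consequently the added vector can be taken to be

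$$\mathbf W_s=\int_0^s e^{s-t}\,d\mathbf L_t.\tag{5}$$

Let $\Lambda$ be the jump measure of $\mathbf L$. We call $g$ *non-lattice* if the support of $\Lambda$ generates a dense subgroup of $R^d$.

**Theorem 1** *Let $g$ be regular and self-decomposable. For all probability measures $\mu,\nu$ on $R^d$,*

$$\mathcal E\equiv\iint p(\mathbf y)\,[q(\mathbf y+\mathbf t)-q(\mathbf y)]^2\,\Lambda(d\mathbf t)\,d\mathbf y\;\le\;2\int|\mathbf e|\,|\nabla q|\,d\mathbf y.\tag{6}$$

*If $g$ is also non-lattice, then $M_\mu=M_\nu$ implies $\mu=\nu$.*

**Proof** Take $\psi(q)=q^2$. Let $\mathbf Y$ have density $p/2$ and be independent of $\mathbf L$. Then $\mathbf Y+\mathbf W_s$ has density $p_s/2$, and

$$E[\,q(\mathbf Y)\mid\mathbf Y+\mathbf W_s\,]=q_s(\mathbf Y+\mathbf W_s).\tag{7}$$

Since conditional expectation is an orthogonal projection,

$$J(0)-J(s)=2E\,[q(\mathbf Y)-q_s(\mathbf Y+\mathbf W_s)]^2.\tag{8}$$

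We may assume $\Lambda\ne0$. Fix $\delta>0$ with $\lambda=\Lambda\{|\mathbf t|>\delta\}>0$. With probability $\lambda se^{-\lambda s}$ the process $\mathbf L$ has exactly one jump larger than $\delta$ during $[0,s]$. The rest of the process is independent of these jumps, and its contribution to (5) tends to zero in probability. Conditionally on this event, the law of $\mathbf W_s$ therefore tends to $\Lambda/\lambda$ restricted to $|\mathbf t|>\delta$.

The function $q_s(\mathbf y)$ is bounded and jointly continuous. Keeping only this event in (8), dividing by $s$ and letting $s\downarrow0$ gives

$$-J'(0)\ge\int\!\!\int_{|\mathbf t|>\delta}p(\mathbf y)\,[q(\mathbf y+\mathbf t)-q(\mathbf y)]^2\,\Lambda(d\mathbf t)\,d\mathbf y.$$

Letting $\delta\downarrow0$ and using Lemma 1 yields (6).

If the fields agree, then $\mathbf e=0$ and so $\mathcal E=0$. Since $p>0$ and $q$ is continuous, every point in the support of $\Lambda$ is a period of $q$. The periods form a closed subgroup, so $q$ is constant. Both $f_\mu$ and $f_\nu$ integrate to one, hence $g*\mu=g*\nu$. As $\hat g$ has no zeros, $\mu=\nu$. ∎

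No density, moment or support condition is imposed on $\mu$ or $\nu$, and $g$ need not be symmetric.

### 3.1 Admissible Kernels

For a radial self-decomposable kernel, $\Lambda$ is rotation invariant, and it vanishes only for the Gaussian. When $d\ge2$ any sphere generates $R^d$. In the Gaussian case $M_\mu$ is a multiple of $\nabla\log f_\mu$. Thus *every regular, radial, self-decomposable kernel in dimension $d\ge2$ identifies all distributions.*

Examples in every dimension are given by $\mathbf Z=\sqrt T\,\mathbf G$, where $\mathbf G$ is standard normal and $T>0$ is independent, nonconstant and self-decomposable. Then $\mathbf L$ is a Brownian motion time-changed by a subordinator with jumps. Hence $\Lambda$ has a positive, radially decreasing density. Theorem 1 applies whenever $g$ is bounded, which includes the following cases.

- The Matérn kernels, among them $e^{-|\mathbf z|}$, for which $T$ is gamma.
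- The Student kernels $(1+|\mathbf z|^2)^{-\beta}$ with $\beta>d/2$, among them the Cauchy density, and the isotropic generalized hyperbolic kernels. Here $T$ is inverse gamma or generalized inverse Gaussian, and is self-decomposable by [9].
- The isotropic stable densities of index below 2, for which $T$ is positive stable.
- The kernels $\exp(-|\mathbf z|^a)$ with $0<a\le1$. The positive $a/2$-stable density is hyperbolically completely monotone [2]. This property survives power tilting and inversion, and it implies self-decomposability [1].

### 3.2 Stability

Inequality (6) also controls approximate equality. Put $\mathcal D=\int|M_\nu-M_\mu|\,f_\nu\,d\mathbf y$.

**Theorem 2** *Let $g$ be regular and self-decomposable, with $|\nabla g|\le Bg$ and $m_1=E|\mathbf Z|<\infty$. Suppose that for each $R>0$ the measure $\Lambda$ dominates $\ell_R>0$ times Lebesgue measure on $|\mathbf t|\le2R$. If $\mu$ is supported in $|\mathbf x|\le R_0$, then for every probability measure $\nu$ and every $R>0$,*

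$$\|f_\nu-f_\mu\|_1^2\le\frac{4B\|g\|_\infty}{\ell_R}\,\mathcal D+\frac{8\,(2R_0+2m_1+\mathcal D)}{R}.\tag{9}$$

*In particular, for fixed $\mu$, $\mathcal D\to0$ implies $\nu\to\mu$ weakly.*

**Proof** We have $|\nabla q|=q(1-q)\,|\nabla\log(f_\nu/f_\mu)|\le B/2$, so (6) gives $\mathcal E\le B\mathcal D$. Since $\int p=2$ and $\int pq=1$, the Cauchy–Schwarz inequality yields

$$\|f_\nu-f_\mu\|_1^2\le8\int p\,(q-\tfrac12)^2=2\iint p(\mathbf y)p(\mathbf y')\,[q(\mathbf y)-q(\mathbf y')]^2\,d\mathbf y\,d\mathbf y'.$$

Pairs inside the ball of radius $R$ contribute at most $4\|g\|_\infty\mathcal E/\ell_R$ to the right side. The other pairs contribute at most $8\int_{|\mathbf y|>R}p$.

Now $\int|\mathbf y|f_\mu\le R_0+m_1$. Also $|\mathbf y|\le R_0+|M_\mu(\mathbf y)|$ and $\int|M_\nu|f_\nu\le m_1$, whence $\int|\mathbf y|f_\nu\le R_0+m_1+\mathcal D$. Markov's inequality gives (9). Finally, $L^1$ convergence of $f_\nu$ implies pointwise convergence of $\hat\nu$, because $\hat g$ has no zeros. ∎

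The hypotheses on the kernel hold for $e^{-|\mathbf z|}$ and for the Student kernels with finite mean. No tightness of $\nu$ is assumed.

### 3.3 The Role of Self-Decomposability

The inequality $I_\psi\ge0$ says that $M_\nu-M_\mu$ points, on average, toward the regions where $\nu$ is in excess. This property characterizes self-decomposability, in the spirit of the classical comparison of location experiments [12].

**Theorem 3** *Let $g$ be regular and let $\hat g$ have no zeros. Then $I_\psi\ge0$ for all $\mu,\nu$ and all convex $\psi\in C^2[0,1]$ if and only if $g$ is self-decomposable.*

**Proof** If $g$ is self-decomposable, (7) and Jensen's inequality give $J(s)\le J(0)$ for $s>0$, so $I_\psi\ge0$.

Conversely, Lemma 1 applied to rescaled measures shows that $J$ is nonincreasing. Let $\psi$ tend uniformly to $|q-c|$, with $0\le c\le1$. Every finite signed measure $w$ is a multiple of some $(1-c)\nu-c\mu$, so $\|g_s*w\|_1\le\|g*w\|_1$ for $s>0$.

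By Wiener's theorem the functions $g*w$ are dense in $L^1$. The map $g*w\mapsto g_s*w$ therefore extends to a translation invariant contraction of $L^1$. Such an operator is convolution with a measure $\pi_s$ of total variation at most one [15]. Since $g_s=g*\pi_s$, this measure has mass one, and so it is a probability measure. ∎

## 4 Finite Windows

A kernel with bounded support cannot see the relative weight of two distant clusters. One might expect this to be the only ambiguity, so that positive densities would be identified. We show that it is not.

Consider the probability densities

$$g(\mathbf z)=(1-|\mathbf z|^2)^\alpha\,\gamma(|\mathbf z|^2)\quad\text{for }|\mathbf z|<1,\qquad g(\mathbf z)=0\quad\text{otherwise},\tag{10}$$

where $\alpha\ge0$ and $\gamma$ is smooth and positive on $[0,1]$. Put

$$m=\alpha+\frac{d+1}{2},\qquad c=\frac{m(m+1)}{2}+2(\alpha+1)\frac{\gamma'(1)}{\gamma(1)}.\tag{11}$$

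**Theorem 4** *Let $d\ge1$, let $k\ge2$ be an integer, and let $g$ have the form (10) with $c\ne0$. There are two different probability densities on $R^d$, both radial, everywhere positive, exponentially decaying and of class $C^{k-1}$, whose mean shift fields agree at every point.*

The condition $c\ne0$ holds whenever $\gamma$ is constant, in particular for the uniform window $\alpha=0$. For the truncated Gaussian $e^{-\lambda|\mathbf z|^2}$ it excludes only $\lambda=(d+1)(d+3)/16$.

The construction starts from a ripple on a constant background, as in the Pompeiu problem [21]. That pair has infinite mass. We force both the background and the ripple to decay, and cancel the resulting error by small corrections to each. The use of a resonant correction to confine a wave goes back to von Neumann and Wigner [14].

### 4.1 Radial Equation

Let $K$ be the compactly supported radial function with $\nabla K=-\mathbf zg$, the shadow of $g$ [4]. Then $N_\mu=\nabla(K*\mu)$. For the uniform window, $K$ is a multiple of the Epanechnikov kernel. We regard radial Fourier transforms as even entire functions of one variable and write

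$$P(\xi)=\hat K(\xi)=-\hat g'(\xi)/\xi.$$

For a radial function $f$ and $|\mathbf y|=r$, let $A_0f(r)$ be $(g*f)(\mathbf y)$, and let $A_1f(r)$ be the radial component of $\nabla(K*f)(\mathbf y)$. Positive radial functions $f$ and $f\rho$ have the same field exactly when

$$\mathcal B(f,\rho)\equiv A_0f\cdot A_1(f\rho)-A_1f\cdot A_0(f\rho)=0.\tag{12}$$

The expression is quadratic in $f$, linear in $\rho$, and unchanged when a constant is added to $\rho$.

For $r\ge3$ we have

$$A_if(r)=\int_{-1}^1(1-t^2)^{m-1}\,\Gamma_i(t,1/r)\,f(r+t)\,dt,\qquad i=0,1,\tag{13}$$

with $\Gamma_i$ smooth on $[-1,1]\times[0,1/3]$. This is immediate for $d=1$. For $d\ge2$, let $|\mathbf x|=r+t$, and parametrize the angle $\phi$ between $\mathbf x$ and $\mathbf y$ by

$$1-\cos\phi=\frac{(1-t^2)\tau}{2r(r+t)},\qquad0\le\tau\le1.$$

Then $1-|\mathbf x-\mathbf y|^2=(1-t^2)(1-\tau)$, and the radial component of $\mathbf x-\mathbf y$ is $t-(1-t^2)\tau/(2r)$. The volume element is a constant times

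$$\big[(1+t/r)(1-t^2)\big]^{(d-1)/2}\,\big[\tau(1+\cos\phi)\big]^{(d-3)/2}\,d\tau\,dt.$$

Integration in $\tau$ gives (13).

Setting $1/r=0$ in (13) gives the planar operators

$$A_0^\infty f=\hat g(D)f,\qquad A_1^\infty f=P(D)f',\tag{14}$$

where $S(D)$ denotes the multiplier with $S(D)e^{i\xi x}=S(\xi)e^{i\xi x}$.

### 4.2 Choice of Frequency

The Fourier transform of $(1-|\mathbf z|^2)_+^a$ is $(2\pi)^{d/2}2^a\Gamma(a+1)\,\xi^{-a-d/2}J_{a+d/2}(\xi)$. Expand $K$ in the powers $a=\alpha+1,\alpha+2,\dots$, with a remainder as smooth as desired. The first two terms of $P$ are proportional to

$$\xi^{-m-1/2}\Big[J_{m+1/2}(\xi)-2(\alpha+1)\frac{\gamma'(1)}{\gamma(1)}\,\frac{J_{m+3/2}(\xi)}{\xi}\Big].$$

Put $\theta=\xi-(m+1)\pi/2$. Hankel's expansion of the Bessel functions [19, Chapter 7] gives, for some $C>0$ and $|\xi|\to\infty$,

$$P(\xi)=C\xi^{-m-1}\big[\cos\theta+O(e^{|\operatorname{Im}\xi|}/|\xi|)\big],\qquad\operatorname{Re}\xi\ge0,\tag{15}$$

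$$P(\xi)=C\xi^{-m-1}\big[(1+O(\xi^{-2}))\cos\theta-c\,\xi^{-1}\sin\theta+O(\xi^{-3})\big],\qquad\xi>0.\tag{16}$$

In the same way $\hat g(\xi)=C'\xi^{-m}[\sin\theta+O(1/\xi)]$ for $\xi>0$, with $C'\ne0$.

By (15) and Rouché's theorem, the large zeros of $P$ in the right half-plane are simple, with one near each point $\beta_n=(n+m/2)\pi$. They are real by conjugation symmetry. By (16) they are

$$j_n=\beta_n-\epsilon_n,\qquad\epsilon_n=c/\beta_n+O(n^{-3}).\tag{17}$$

Thus for large $n$ the numbers $\epsilon_n$ have a fixed sign and decrease strictly in absolute value.

**Lemma 2** *There is $\omega>0$ with $P(\omega)=0$, $\hat g(\omega)\ne0$ and $2\omega\notin\pi Z$, such that $P(\xi+\omega)P(\xi+2\omega)\ne0$ for every zero $\xi$ of $P$ with $\operatorname{Re}\xi\ge0$.*

**Proof** Take $\omega=j_n$ with $n$ large. The first three properties follow from the expansions and from $0\ne\epsilon_n\to0$.

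Suppose the last fails for infinitely many $n$. Along a subsequence, $\xi_n+lj_n=j_{n'}$ with a fixed $l\in\{1,2\}$ and a zero $\xi_n$ in the closed right half-plane. This zero is then real, and it is positive since $P(0)>0$. Hence $n'>n$.

After passing to a further subsequence, either $\xi_n$ is a constant $\xi$, or $\xi_n=j_i$ with $i\to\infty$. Accordingly,

$$\xi+l\beta_n-\beta_{n'}=l\epsilon_n-\epsilon_{n'}\qquad\text{or}\qquad\beta_i+l\beta_n-\beta_{n'}=\epsilon_i+l\epsilon_n-\epsilon_{n'}.$$

In either case the left side stays in a fixed coset of $\pi Z$, while the right side is nonzero and tends to zero. This is impossible. ∎

### 4.3 Linearized Equation

Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_n\chi(x-n)=1$. Let $\mathcal H^s_{x_0}$ be the Banach space of functions on the line which vanish for $x\le x_0$ and have finite norm $\sup_n\|\chi(\cdot-n)F\|_{H^s}$. Put

$$\mathcal X=\mathcal H^k_1\times\mathcal H^{k-1}_1,\qquad\mathcal Y=\mathcal H^{k+m}_0.$$

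For $(a,b)\in\mathcal X$, let $\mathcal F_\infty(a,b)$ be the expression (12) formed with the planar operators (14), with $f=1+a$ and $\rho'=\cos\omega x+b$. Since $P(\omega)=0$, we have $\mathcal F_\infty(0,0)=0$. With $\rho_0=\omega^{-1}\sin\omega x$, the linear part of $\mathcal F_\infty$ is

$$\mathcal L(a,b)=P(D)\big[b+(a\rho_0)'\big]-\hat g(\omega)\,\rho_0\,P(D)a'.\tag{18}$$

The first term alone cannot correct errors at the zeros of $P$. The second term shifts frequencies and supplies the missing ones.

**Lemma 3** *The operator $\mathcal L:\mathcal X\to\mathcal Y$ has a bounded linear right inverse $\mathcal R$.*

**Proof** We work with complex functions and take real parts at the end.

*Multipliers.* Let $\Pi=\{\operatorname{Im}\xi<1\}$. If $S$ is analytic in $\Pi$ with $|S(\xi)|\le C(1+|\xi|)^{-\sigma}$, where $\sigma\ge0$, then $S(D)$ maps $\mathcal H^s_{x_0}$ boundedly into $\mathcal H^{s+\sigma}_{x_0}$.

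Indeed, by the Paley–Wiener theorem $S(D)$ does not extend supports to the left. Moreover, $e^{x/2}S(D)e^{-x/2}=S(D+i/2)$ is bounded from $H^s$ to $H^{s+\sigma}$. The piece $\chi(\cdot-n)F$ therefore contributes $O(e^{-|n'-n|/2})\|F\|$ to the local norm at $n'$, and these bounds are summable. Composition corresponds to multiplication of symbols, since all our functions lie in $e^xH^s$.

*The range.* By (15), the following functions are bounded and analytic in $\Pi$:

$$Q(\xi)=e^{-i\xi}(2+i\xi)^{m+1}P(\xi),\qquad Q_1(\xi)=\frac{i\xi}{2+i\xi}\,Q(\xi),$$

$$T_\pm(\xi)=Q_1(\xi\pm\omega)\,Q(\xi\pm2\omega).$$

The multiplier estimate holds equally for negative $\sigma$, since one can factor out a power of the differential operator $2+d/dx$. Also $e^{-iD}$ is translation to the right by one. Hence for $F\in\mathcal Y$,

$$b=e^{-iD}(2+iD)^{m+1}F\in\mathcal H^{k-1}_1,\qquad a=e^{-iD}(2+iD)^{m}F\in\mathcal H^k_1,$$

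and these satisfy $P(D)b=Q(D)F$ and $P(D)a'=Q_1(D)F$.

The term $(a\rho_0)'$ in (18) can be absorbed into $b$, and $\hat g(\omega)\ne0$. So for all $F_0,F_1\in\mathcal Y$ we have an explicit preimage under $\mathcal L$ of

$$Q(D)F_0+(e^{i\omega x}-e^{-i\omega x})\,Q_1(D)F_1.\tag{19}$$

Take $F_1=e^{\pm i\omega x}Q(D\pm2\omega)F$. The second term of (19) becomes $\pm(e^{\pm2i\omega x}-1)T_\pm(D)F$. Its oscillating part can be cancelled by the first term, because

$$e^{\pm2i\omega x}\,T_\pm(D)F=Q(D)\big[e^{\pm2i\omega x}\,Q_1(D\pm\omega)F\big].$$

Consequently $Q(D)F$, $T_+(D)F$ and $T_-(D)F$ all have preimages which depend boundedly and linearly on $F$.

*No common zeros.* We claim that

$$\inf_\Pi\big(|Q|+|T_+|+|T_-|\big)>0.\tag{20}$$

Consider $\operatorname{Re}\xi\ge0$. The other half is symmetric, with $T_-$ in place of $T_+$. By Lemma 2, $Q$ and $T_+$ have no common zero in this half of the closure of $\Pi$. If $|\xi|\to\infty$ along a sequence on which $Q\to0$, then (15) forces the distance from $\theta$ to $\pi/2+\pi Z$ to tend to zero. Since $2\omega\notin\pi Z$, both $\cos(\theta+\omega)$ and $\cos(\theta+2\omega)$ stay away from zero, and so does $T_+$. This proves (20).

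Carleson's corona theorem [3] states that finitely many bounded analytic functions on a disc, whose moduli have a sum bounded below, generate the unit ideal of the algebra of bounded analytic functions. By conformal equivalence it holds in $\Pi$. Thus

$$QS_0+T_+S_++T_-S_-=1$$

with bounded analytic $S_0,S_\pm$. Apply this identity to $F$ and add the three preimages to obtain $\mathcal RF$. ∎

### 4.4 Construction of the Densities

**Proof of Theorem 4** Let $\rho_*$ be a nonzero multiple of the average of $\cos(\omega\,\mathbf x\cdot\mathbf u)$ over unit vectors $\mathbf u$. Then $K*\rho_*=P(\omega)\rho_*=0$, so $\mathcal B(1,\rho_*)=0$ everywhere. The radial derivative of $\rho_*$ is a multiple of $r^{1-d/2}J_{d/2}(\omega r)$. We can therefore normalize so that

$$\rho_*'(r)=r^{-(d-1)/2}\,b_*(r),$$

where $b_*(r)-\cos(\omega r+\phi_0)$ and all its derivatives are $O(1/r)$, for some constant $\phi_0$.

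Take $R$ large with $\omega R+\phi_0\in2\pi Z$, and put $x=r-R$. Fix a smooth nondecreasing $\Phi$ with $\Phi(x)=0$ for $x\le1$ and $\Phi(x)=x$ for $x\ge3$. Let $\eta=e^{-\Phi(x)/R}$. For $(a,b)\in\mathcal X$ define

$$f=\eta\,(1+a(x)),\qquad\rho'=\eta\,r^{-(d-1)/2}\big(b_*(r)+b(x)\big),\tag{21}$$

with $\rho=\rho_*$ for $r\le R+1$. Set

$$\mathcal F_R(a,b)=\eta^{-3}\,r^{(d-1)/2}\,\mathcal B(f,\rho).\tag{22}$$

A window centered at $r\le R$ sees only the pair $(1,\rho_*)$. Hence (22) vanishes for $x\le0$, and we extend it by zero to the whole negative axis.

We claim that $\mathcal F_R$ and $\mathcal F_\infty$ are continuous cubic polynomial maps from $\mathcal X$ to $\mathcal Y$, and that the coefficients of $\mathcal F_R$ converge in norm to those of $\mathcal F_\infty$ as $R\to\infty$.

Fix an integer $n\ge0$ and put $r_n=R+n$. The local norm at $n$ involves only the interval $|x-n|\le4$. By the homogeneity and invariance of (12), we may replace $f$ and $\rho$ there by

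$$\frac{f}{\eta(r_n)}\qquad\text{and}\qquad\frac{r_n^{(d-1)/2}}{\eta(r_n)}\,\big(\rho-\rho(r_n)\big).$$

The weights then occur only through $\eta/\eta(r_n)$ and $r/r_n$. On the interval these ratios tend to 1, and $b_*-\cos\omega x$ tends to 0, in every $C^l$ norm and uniformly in $n$. The local spaces $H^k$ and $H^{k+m}$ are algebras. It remains to check that $A_i^\infty$ is locally bounded from $H^k$ to $H^{k+m}$, and that $A_i-A_i^\infty$ has local norm $O(1/R)$ between the same spaces.

The first statement follows from (14), since $\hat g$ and $\xi P$ are $O((1+|\xi|)^{-m})$. For the second, extend $\Gamma_i$ smoothly to a $2\pi$-periodic function of $t$ and write

$$\Gamma_i(t,1/r)-\Gamma_i(t,0)=\sum_l c_l(r)\,e^{ilt}.$$

The coefficients and their derivatives are $O(R^{-1}(1+|l|)^{-N})$ for every $N$. The Fourier transform of $(1-t^2)_+^{m-1}e^{ilt}$ is $O((1+|l|)^m(1+|\xi|)^{-m})$. Summation over $l$ proves the claim.

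Now consider $\mathcal G_R(F)=F-\mathcal F_R(\mathcal RF)$ on $\mathcal Y$. By Lemma 3, $\mathcal G_\infty$ and its derivative vanish at zero. Choose $\delta$ so small that on the ball $\|F\|\le\delta$ the Lipschitz constant of $\mathcal G_\infty$ is at most $1/4$, and $(a,b)=\mathcal RF$ satisfies $|a|\le1/2$. For large $R$, the map $\mathcal G_R$ has Lipschitz constant at most $1/2$ on this ball, and $\|\mathcal G_R(0)\|\le\delta/2$. It therefore has a fixed point in the ball. For the corresponding pair (21), $\mathcal B(f,\rho)=0$ everywhere.

The function $f$ lies between $\eta/2$ and $3\eta/2$, so it is positive and decays exponentially. The function $\rho$ is bounded, since $\rho'$ decays exponentially. It is not constant, since it equals $\rho_*$ near the origin. Both are $C^{k-1}$ on $R^d$ by Sobolev embedding. For small $\varepsilon>0$, the normalized functions $f$ and $f(1+\varepsilon\rho)$ are the required densities. ∎

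### 4.5 Examples

**A sharp transition.** Consider the kernels

$$g_\kappa(\mathbf z)\propto(1+\kappa|\mathbf z|^2)_+^{-1/\kappa},\qquad\kappa<2/d,$$

with $g_0$ the Gaussian. They are Student densities for $\kappa>0$ and rescaled truncated powers for $\kappa<0$. By Theorems 1 and 4 and the Gaussian case, *the field of $g_\kappa$ distinguishes all positive densities if and only if $\kappa\ge0$.*

**A positive definite kernel.** The triangular kernel $g(z)=(1-|z|)_+$ on the line is positive definite and characteristic [18]. Nevertheless the conclusion of Theorem 4 holds for it.

Here $A_i=A_i^\infty$ and $\hat g(\xi)=4\xi^{-2}\sin^2(\xi/2)$, so (15) and the operator bounds hold with $m=2$. The large zeros of $P$ have $\epsilon_n=0$ when $\beta_n$ is an even multiple of $\pi$, and $\epsilon_n=4/\beta_n+O(n^{-3})$ when it is an odd multiple. The proof of Lemma 2 applies with $\omega$ chosen among zeros of the second kind, and the rest is unchanged.

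**A lattice illustration.** The mechanism can be checked by hand for windows of three consecutive integers. Weights $w_j$ and $w_j\rho_j$ have the same mean on every such window exactly when

$$(2+t_{j-1})(\rho_{j+1}-\rho_j)=-(2+1/t_j)(\rho_j-\rho_{j-1}),\qquad t_j=w_{j+1}/w_j.$$

Take $w$ and $\rho$ even, with $\rho_1\ne\rho_0$, and let $t_j$ repeat the values $15,\frac14,\frac14$ for $j\ge0$. Over each period the weights are multiplied by $15/16$, and the absolute increments of $\rho$ by $1984/2295$. Thus $w$ is summable and $\rho$ is bounded. Adding a constant makes $\rho$ positive.

## 5 Discussion

The argument in [6] gives identifiability under a finite basis expansion and a linear independence assumption. That of [11] allows arbitrary distributions, but its differential relation restricts the kernel to the Gaussian and Matérn families. Theorem 1 needs neither restriction. Formally it expresses the uniqueness of the stationary density of $d\mathbf Y=M_\mu(\mathbf Y)\,dt+d\mathbf L$, an equation whose stable case is close to fractional Langevin sampling [17]. The proof does not require constructing this process.

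The fields in Theorem 1 must agree on all of $R^d$. By continuity, agreement $\nu$-almost everywhere suffices when $\nu$ has full support. Nothing is claimed about agreement on a smaller support, or about the convergence of training.

The filter of [5] uses a finite set of distinct, equally weighted points in the spatial-range domain, and such a set is determined by its field. When the window center crosses the unit sphere around a data point, at a place lying on no other such sphere, either the mean jumps or the window becomes empty. The spheres, and hence the points, can be read off. Theorem 4 concerns the underlying densities. For them, even exact knowledge of the field does not determine the Epanechnikov-smoothed density $K*\mu$, because $\hat K\ne0$ almost everywhere.

The results do not classify all kernels. We have not shown that self-decomposability is necessary for identifiability itself. Nor have we settled the case of finite windows and distributions with connected, bounded support.

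## 6 Conclusions

Equal mean shift fields make the divergences between two smoothed distributions stationary in the bandwidth. For regular, non-lattice, self-decomposable kernels this forces the distributions to coincide, so local averages at one scale retain all the information in the data. For the uniform window and the truncated power kernels they do not, in any dimension, even when the densities are everywhere positive.

## References

[1] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, New York: Springer, 1992.

[2] P. Bosch, T. Simon, "A Proof of Bondesson's Conjecture on Stable Densities", *Ark. Mat.*, vol. 54, 31-38, 2016.

[3] L. Carleson, "Interpolations by Bounded Analytic Functions and the Corona Problem", *Ann. of Math.*, vol. 76, 547-559, 1962.

[4] Y. Cheng, "Mean Shift, Mode Seeking, and Clustering", *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 17, 790-799, 1995.

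[5] D. Comaniciu, P. Meer, "Mean Shift Analysis and Applications", Proc. *Int'l Conf. on Comp. Vis.*, 1197-1203, 1999.

[6] M. Deng, H. Li, T. Li, Y. Du, K. He, "Generative Modeling via Drifting", arXiv:2602.04770, 2026.

[7] B. Efron, "Tweedie's Formula and Selection Bias", *J. Amer. Statist. Assoc.*, vol. 106, 1602-1614, 2011.

[8] K. Fukunaga, L.D. Hostetler, "The Estimation of the Gradient of a Density Function, with Applications in Pattern Recognition", *IEEE Trans. Info. Theory*, vol. 21, 32-40, 1975.

[9] C. Halgreen, "Self-Decomposability of the Generalized Inverse Gaussian and Hyperbolic Distributions", *Z. Wahrsch. Verw. Gebiete*, vol. 47, 13-17, 1979.

[10] K. Huang, X. Fu, N.D. Sidiropoulos, "On Convergence of Epanechnikov Mean Shift", arXiv:1711.07441, 2017.

[11] H.G. Lee, "Identifiability and Stability of Generative Drifting with Companion-Elliptic Kernel Families", preprint, 2026.

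[12] E.L. Lehmann, "Comparing Location Experiments", *Ann. Statist.*, vol. 16, 521-533, 1988.

[13] S. Lyu, "Interpretation and Generalization of Score Matching", Proc. *Conf. on Uncertainty in Artificial Intelligence*, 2009.

[14] J. von Neumann, E. Wigner, "Über merkwürdige diskrete Eigenwerte", *Phys. Z.*, vol. 30, 465-467, 1929.

[15] W. Rudin, *Fourier Analysis on Groups*, New York: Interscience, 1962.

[16] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.

[17] U. Şimşekli, "Fractional Langevin Monte Carlo: Exploring Lévy Driven Stochastic Differential Equations for Markov Chain Monte Carlo", Proc. *Int'l Conf. on Machine Learning*, 2017.

[18] B.K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, G.R.G. Lanckriet, "Hilbert Space Embeddings and Metrics on Probability Measures", *J. Mach. Learn. Res.*, vol. 11, 1517-1561, 2010.

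[19] G.N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.

[20] R. Yamasaki, T. Tanaka, "Convergence Analysis of Mean Shift", arXiv:2305.08463, 2023.

[21] L. Zalcman, "Offbeat Integral Geometry", *Amer. Math. Monthly*, vol. 87, 161-175, 1980.
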